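# The Price of Depth in Static Layered Gaussian Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolte, Özgür and El Gamal showed that coarse quantization brings a fast-fading layered relay network of width $K$ and depth $D$ within $K\log D+K$ of the cutset bound. We ask how large a gap can be forced on every code when the gains are fixed and known to all nodes.

For $K\ge D$ with $D$ even, we construct networks whose layers are arbitrarily close to the identity matrix and whose gap tends to exactly $(K-D+1)\log(D/2)$. It follows that the worst-case gap over layers within distance $1/2$ of the identity is $(1+o(1))K\log D$ as $D\to\infty$ with $K\ge D$. For this class, coarse quantization attains the best possible guarantee to first order.

We also treat two other classes. With arbitrary gains, the worst-case gap is $(1+o(1))\log D$ at width two and $\Theta(KD)$ for $K,D\ge3$. With unit-magnitude gains, large $K$ and $D\ge K$, it lies between $\Omega(K^2)$ and $O(K^2\log K)$, whatever the depth.

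**Keywords:** relay networks, gap to capacity, noise accumulation, entropy power inequality, network topology.

## I. Introduction

Suppose that a message crosses $D$ Gaussian links in series, each with a large SNR $P$. Relays that decode can deliver rate $\log P$. Relays that only amplify deliver about $\log(P/D)$, because the $D$ noises add up. On a single line the second strategy is simply a poor choice. Now place $K$ such lines side by side and let them overhear one another. A relay may no longer be able to decode, and it is unclear whether some other operation can still remove its noise.

Quantize-map-and-forward [2] and noisy network coding [3] forward the noise. They guarantee a gap to the cutset bound that is linear in the number of nodes. Chern and Özgür [4] obtained a logarithmic gap for diamond networks by quantizing coarsely. Kolte, Özgür and El Gamal [1] extended this idea to general networks and proposed studying the gap as a function of network structure. For layered networks they proved a gap of $K\log D+K$ under Rayleigh fading, and of $2K^2\log D+K\log K+K$ for fixed gains of unit magnitude. Niesen, Nazer and Whiting [5] asked whether capacity must depend on depth at all. They obtained a depth-independent gap for Rayleigh fading known at every node.

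Less is known about converses. Courtade and Özgür [6] and Wu and Özgür [7] obtained a linear gap by placing many relay channels in parallel. Wydaeghe [8] proved linear and logarithmic lower bounds on the error of any algorithm that estimates capacity. These constructions have bounded depth, so they do not decide whether noise must accumulate from hop to hop.

Our main result shows that it can be forced to, even when the channels are static, known everywhere and almost diagonal. The converse matches an achievable rate up to a vanishing term. The mechanism is as follows. A transmitter that uses its own link at full rate must send a signal that looks random at every scale. If many relays overhear it at widely separated strengths, each receives an offset that it cannot resolve. Making one of these offsets resolvable costs the transmitter at least as much rate as the listener gains, and the costs at different scales add.

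We then study the same topology under arbitrary gains and under the unit-magnitude gains of [1].

| Gains | Range | Worst-case gap |
|---|---|---|
| within $1/2$ of the identity | $K\ge D\to\infty$ | $(1+o(1))K\log D$ |
| arbitrary | $K=2$, $D\to\infty$ | $(1+o(1))\log D$ |
| arbitrary | $K,D\ge3$ | $\Theta(KD)$ |
| unit magnitude | $K$ large, $2\le D\le K$ | $\Theta(KD)$ |
| unit magnitude | $K$ large, $D\ge K$ | between $\Omega(K^2)$ and $O(K^2\log K)$ |

The second row needs a new coding scheme. A width-two network can have a minimum cut with $D$ degrees of freedom, and the general bound of [1] is then linear. The last row shows that the factor $K^2$ in the static bound of [1] is necessary, while its unbounded growth with depth is not. All the lower bounds use specially chosen gains. They make no claim about typical gains or Rayleigh fading.

Our converses rest on Courtade's strong entropy power inequality [9]. Related models include relays that do not know the codebook [10] and two-hop lines whose interference is unknown to the relay [11]. The use of separated signal levels comes from [2], and our linear lower bounds use parallel copies as in [6]. Our schemes combine the rounded channel and codebook pruning of Anand and Kumar [12], the linear hashing of Körner and Marton [13], compute-and-forward [14], and submodularity of cut values [15].

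Section II gives the model and Section III states the results. Section IV proves the key inequality for a line network, and Section V derives the main result from it. Sections VI and VII treat arbitrary and unit-magnitude gains.

## II. Model and Preliminaries

### A. General Model

There are layers $0,\dots,D$ of $K$ antennas each. Layer $0$ belongs to the source and layer $D$ to the destination. Every other antenna is a separate, full-duplex, strictly causal relay. Hop $i$ is the channel
$$\mathbf Y_i[t]=H_i\mathbf X_{i-1}[t]+\mathbf Z_i[t],\qquad 1\le i\le D,$$
with independent $\mathcal{CN}(0,1)$ noises. The matrices $H_i$ are fixed and known to all nodes. Each antenna has expected average power at most $P$. *Line $j$* is the path through the $j$th antenna of every layer. We write $M$ for the message and $C$ for the capacity. Logarithms are natural.

A cut $\Omega$ is a set of antennas that contains layer $0$ and is disjoint from layer $D$. The cutset bound satisfies
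$$\overline C=\sup_{p(x)}\min_\Omega I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c})\ \ge\ C^{\rm iid}(P):=\min_\Omega\log\det(I+PH_\Omega H_\Omega^\dagger).$$
Here $H_\Omega$ is the matrix of gains from $\Omega$ to $\Omega^c$. It is block diagonal, with one block per hop. Deleting rows or columns cannot increase the log-determinant.

### B. Three Classes of Gains

Let $\Gamma(K,D)$ be the supremum of $\overline C-C$ over all gains and all $P$. Let $\Gamma_{\rm w}(K,D)$ be the supremum over *weakly coupled* networks, in which $\|H_i-I\|\le1/2$ in operator norm for every $i$. Let $\Gamma_{\rm u}(K,D)$ be the supremum over networks in which every gain has magnitude one.

### C. The Network $\mathcal L(K,D,\rho)$

Let $K\ge D\ge2$, $\rho\ge2$ and $k=K-D+1$. The network has $k$ *main lines* and $D-1$ *side lines*. Every gain along a line equals one. In hop $i\le D-1$, the transmitter of side line $i$ is also heard by main line $j$, with gain $\rho^{-3j/2}$, for $j=1,\dots,k$. All other gains are zero. Thus $\|H_i-I\|\le1/\rho$.

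### D. Background

**Noisy network coding [3].** Let the inputs be independent given a time-sharing variable $J$, and let $\hat Y_v$ be generated from $(Y_v,J)$. Then
$$C\ge\min_\Omega\Big[I(X_\Omega;\hat Y_{\Omega^c}|X_{\Omega^c},J)-I(Y_\Omega;\hat Y_\Omega|X,\hat Y_{\Omega^c},J)\Big].\tag{1}$$
Theorem 1 of [1] and its proof, with quantization noise variances $D-1$ and $1$ respectively, give
$$C\ge C^{\rm iid}(P/D)-K,\qquad \Gamma(K,D)\le3KD.\tag{2}$$

**The strong entropy power inequality [9, Theorem 2].** In the converses, signals are blocks in $\mathbb C^n$, and all entropies and mutual informations are divided by $n$. Let $Y=V+Z$, where $Z\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $(V,Q)$. Let $E$ be generated from $(Y,Q)$ using fresh randomness. Then
$$e^{h(Y|Q)-I(V;E|Q)}\ge e^{h(V|Q)-I(Y;E|Q)}+\pi e\sigma^2 .$$
With $a=h(Y|Q)-h(V|Q)\ge0$ and $b=I(Y;E|V,Q)$, this reads
$$I(V;E|Q)\le h(Y|Q)-\log\pi e\sigma^2+\log\big(1-e^{-a-b}\big).\tag{3}$$

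## III. Main Results

**Theorem 1.** *Fix $K\ge D\ge2$. As $\rho\to\infty$, uniformly in $P\ge\rho^{3K}$, the network $\mathcal L(K,D,\rho)$ has $\overline C=K\log P+o(1)$ and*
$$C\le K\log P-(K-D+1)\log\frac D2+o(1).$$
*For even $D$, this bound on $C$ holds with equality.*

For even $D$, it is asymptotically optimal for each main line to decode once, halfway along, and to amplify everywhere else. With independent sources, amplifying all the way is asymptotically optimal.

**Corollary 1.** *Replace the source of $\mathcal L(K,D,\rho)$ by $K$ single-antenna sources with independent messages. In the limit of Theorem 1, the sum capacity is $K\log P-(K-D+1)\log D+o(1)$.*

**Corollary 2.** *For $3\le D\le K$,*
$$K\log D-K\log\log D-2K\le\Gamma_{\rm w}(K,D)\le K\log D+4K.$$
*If $K\ge D\log D$, the term $K\log\log D$ can be omitted.*

In the next two theorems, all constants are absolute.

**Theorem 2.** *For $D\ge3$,*
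$$\log D-\log\log D-O(1)\le\Gamma(2,D)\le\log D+O(1).$$
*For $K,D\ge3$, we have $(K-2)D/15\le\Gamma(K,D)\le3KD$.*

**Theorem 3.** *There are $c,c',K_0>0$ such that, for $K\ge K_0$ and $D\ge2$,*
$$cK\min\{D,K\}\le\Gamma_{\rm u}(K,D)\le c'K\min\{D,K\log K\}.$$

## IV. Line Network

We begin with one line in which every relay receives an additive offset. The source's signal may depend on all the offsets, and the destination knows them. The relays know only a side variable $\Theta$.

**Lemma 1.** *Let $X_0$, $S=(S_1,\dots,S_{D-1})$ and $\Theta$ have any joint law, and put $S_D=0$. Let*
$$Y_i=X_{i-1}+S_i+Z_i,\qquad 1\le i\le D,$$
*where the $Z_i\sim\mathcal{CN}(0,\sigma^2I)$ are independent of each other and of $(X_0,S,\Theta)$. For $1\le i<D$, let $X_i$ be a function of $(Y_i,\Theta)$. Suppose that $\mathbb E\|X_i\|^2\le nP$ and $\mathbb E\|S_i\|^2\le nt$ for all $i$. Put*
$$P'=(\sqrt P+\sqrt t)^2+\sigma^2,\qquad \mathcal E=(D-1)\log\pi e(t+\sigma^2)-h(S|\Theta).$$
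*Then*
$$I(X_0;Y_D|S,\Theta)\le\log\frac{2P'}{D\sigma^2}+\mathcal E .$$
*If $X_0,S_1,\dots,S_{D-1}$ are independent given $\Theta$, the factor $2$ can be omitted.*

The quantity $\mathcal E$ measures how far the offsets are from independent white Gaussian noise. Its coefficient, one, will matter in Section V.

*Proof.* Assume $\mathcal E<\infty$, rescale so that $\sigma=1$, and condition on $\Theta$ throughout. Define
$$F_i=I(X_{i-1};Y_D|S_{\ge i}),\qquad \beta_i=I(Y_i;S_{>i}),\qquad \epsilon_i=\log\pi e(t+1)-h(S_i|S_{>i}),$$
with $\epsilon_D=0$. These quantities are finite and nonnegative, and $\sum_i\epsilon_i=\mathcal E$. We must bound $F_1$.

Let $V_i=X_{i-1}+S_i$. Given $S_{>i}$, the chain $S_i\to V_i\to Y_i\to Y_D$ is Markov. Hence
$$F_i\le I(V_i;Y_D|S_{>i})\le h(Y_i|S_{>i})-\log\pi e\le\log P'-\beta_i.\tag{4}$$
For $i<D$ we also have $I(Y_i;Y_D|S_{>i})=F_{i+1}$, so
$$0\le b_i:=I(Y_i;Y_D|V_i,S_{>i})\le F_{i+1}-F_i.\tag{5}$$

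Next let $2\le i\le D-1$ and write $X=X_{i-1}$. By data processing and the chain rule,
$$h(Y_i)=I(X;Y_i)+h(S_i+Z_i|X)\le I(X;V_i)+\log\pi e(t+1),$$
$$h(V_i|S_{>i})=I(X;V_i|S_{>i})+h(S_i|X,S_{>i})\ge I(X;V_i)+h(S_i|S_{>i})-I(X;S_{\ge i}).$$
Since $I(X;S_{\ge i})\le\beta_{i-1}$, subtraction gives
$$0\le a_i:=h(Y_i|S_{>i})-h(V_i|S_{>i})\le\epsilon_i+\beta_{i-1}-\beta_i.\tag{6}$$

Set
$$x_i=e^{-F_{i+1}}\quad(0\le i<D),\qquad y_i=\exp\Big(-\beta_i-\sum_{l>i}\epsilon_l\Big)\quad(1\le i\le D),$$
and $x_D=y_0=0$. By (5) and (6), $x_i$ is nonincreasing and $y_i$ is nondecreasing, with $y_{D-1}=y_D=1$.

For $2\le i\le D-1$, apply (3) with $Q=S_{>i}$ and $E=Y_D$. This gives
$$e^{-F_i-\beta_i}\big(1-e^{-a_i-b_i}\big)\ge1/P'.\tag{7}$$
We have $e^{-a_i}\ge y_{i-1}/y_i$, $e^{-b_i}\ge x_i/x_{i-1}$ and $y_i\ge e^{-\beta_i-\mathcal E}$. Therefore
$$x_{i-1}y_i-x_iy_{i-1}\ge e^{-\mathcal E}/P'.\tag{8}$$
For $i=1$ and $i=D$, the second product vanishes and (8) follows from (4).

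The left side of (8) equals
$$x_{i-1}(y_i-y_{i-1})+y_{i-1}(x_{i-1}-x_i)\le x_0(y_i-y_{i-1})+(x_{i-1}-x_i).$$
Summing over $i$ gives $De^{-\mathcal E}/P'\le2x_0$, which is the first claim.

In the independent case, every $\beta_i$ is zero, and (6) and (7) also hold for $i=1$ with $\beta_0=0$. Thus $x_{i-1}\ge1/P'+e^{-\epsilon_i}x_i$ for all $i$. Iterating gives $x_0\ge De^{-\mathcal E}/P'$. ∎

## V. Proof of Main Result

**Lemma 2.** *If $\|H_i-I\|\le\epsilon<1$ for all $i$, then*
$$K\log\big(1+(1-\epsilon)^2P\big)\le C^{\rm iid}(P)\le\overline C\le K\log\big(1+(1+\epsilon)^2P\big).$$

*Proof.* The upper bound comes from the cut at the first hop. For the lower bound, fix a cut and assign each line to the first hop in which it leaves $\Omega$. The lines assigned to hop $i$ select a principal submatrix of $H_i$, whose singular values are at least $1-\epsilon$. The sizes of these submatrices sum to $K$. ∎

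This proves the statement about $\overline C$ in Theorem 1.

### A. Converse

Let $X_0$ and $Y_D$ collect the inputs and final outputs of the main lines. Let $W_i$ be the word sent by side line $i$ in hop $i$, and put $W=(W_1,\dots,W_{D-1})$. The side lines receive $A_0=W+Z$ in these hops.

**Lemma 3.** *Let $(X_0,W)$ have any joint law that meets the power constraints and is independent of $Z$ and of the main-line noises. Then, in the limit of Theorem 1,*
$$I(X_0,W;Y_D,A_0)\le K\log P-k\log(D/2)+o(1),$$
*uniformly over the input law, the block length and the relay functions.*

*Proof.* Split every main-line noise into independent parts of variances $1/\rho$ and $\sigma^2=1-1/\rho$. In the last hop, reveal the small part to the destination. In the other hops, merge it with the interference. The offsets on main line $j$ then form the vector
$$A_j=\rho^{-3j/2}W+Z_j',\qquad Z'_j\sim\mathcal{CN}(0,I/\rho).$$
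Write $A=(A_0,\dots,A_k)$. The output $Y_{D,j}$ is a function of $X_{0,j}$, $A_j$ and the remaining noises of line $j$. Hence
$$I(X_0,W;Y_D,A)\le I(W;A)+\sum_{j=1}^kI(X_{0,j};Y_{D,j}|A_j).\tag{9}$$

Let $\psi(v)=h(W+\sqrt v\,G)$, where $G$ is an independent standard complex Gaussian vector. This function is nondecreasing. The observations $A$ are equivalent to one observation of $W$ with noise variance $\nu$, where $\nu^{-1}=1+\sum_j\rho^{1-3j}$. Thus
$$I(W;A)=\psi(\nu)-(D-1)\log\pi e\nu\le\psi(\rho^2)-(D-1)\log\pi e\nu.\tag{10}$$

For line $j$, apply Lemma 1 with $\Theta=A_j+\sqrt\rho\,G$, $S=A_j-\Theta$ and $t=\rho$. The lemma applies after subtracting the known component of $\Theta$ from each relay's observation. Conditioning on $(S,\Theta)$ gives the $j$th term of (9), since $G$ is independent of the network.

We have $h(S|\Theta)=h(A_j)+h(\sqrt\rho\,G)-h(\Theta)$. Therefore the quantity $\mathcal E$ for this line satisfies
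$$\mathcal E_j\le h(\Theta)-h(A_j)+D/\rho\le\psi(\rho^{3j+2})-\psi(\rho^{3j-1})+D/\rho.$$
These differences telescope, and the lower endpoint cancels $\psi(\rho^2)$ in (10). At the upper endpoint, $\psi(\rho^{3k+2})\le(D-1)\log\pi e(P+\rho^{3k+2})$. So (9) is at most
$$(D-1)\log\frac{P+\rho^{3k+2}}{\nu}+k\log\frac{2\big((\sqrt P+\sqrt\rho)^2+1\big)}{D(1-1/\rho)}+\frac{kD}{\rho}.$$
Since $P\ge\rho^{3k+3}$ and $\nu\to1$, the lemma follows. ∎

The destination's side-line outputs are generated from $A_0$ using fresh noise. Lemma 3 and Fano's inequality therefore give the upper bound on $C$.

### B. Achievability

The side lines receive no interference, so each carries $\log(1+P)$ by decode-and-forward. A main-line relay can amplify its observation by $\lambda=(1+\rho^{-1}+P^{-1/2})^{-1}$ within its power constraint. Note that $\lambda\to1$.

A stretch of $m$ hops operated in this way is a Gaussian channel with gain $\lambda^{m-1}$ and noise variance at most $m$. Its additive interference is determined by the side-line messages.

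For even $D$, divide each main line into two stretches of $D/2$ hops. On the first, the source knows the interference and uses dirty-paper coding, which attains the interference-free capacity for arbitrary known interference [16]. The middle relay decodes and re-encodes. On the second, the destination decodes the side lines first and subtracts the interference. Both stretches support $\log(2P/D)-o(1)$. Pipelining many blocks makes the relay delays negligible. This proves Theorem 1. ∎

### C. Proofs of the Corollaries

With independent sources, $X_{0,j}$ and the $D-1$ offsets of line $j$ are independent given $\Theta$. The last assertion of Lemma 1 removes the factor $2$ from the converse. A single stretch of $D$ hops attains the resulting bound. This proves Corollary 1.

For Corollary 2, Lemma 2 and (2) give $\Gamma_{\rm w}\le K\log(9D)+K$. For the lower bound, append $D-D'$ identity hops to $\mathcal L(K,D',\rho)$. This cannot increase capacity, and Lemma 2 still applies. Hence
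$$\Gamma_{\rm w}(K,D)\ge(K-D'+1)\log(D'/2),\qquad2\le D'\le\min\{K,D\}.\tag{11}$$
Take $D'=\lceil D/\log D\rceil$ in general, and $D'=D$ when $K\ge D\log D$. ∎

## VI. Layered Networks with Arbitrary Gains

### A. Width at Least Three

We place many copies of $\mathcal L(K+1,4,\rho)$ in parallel between two of the lines. Denote the antennas of these two lines by $s_i$ and $t_i$. Call a link *strong* if it has a very large gain, chosen last. Make the paths $s_0\to\dots\to s_{D-1}$ and $t_1\to\dots\to t_D$ strong.

Form $\lfloor(D-1)/5\rfloor$ disjoint groups of five consecutive relay layers. In the group $l,\dots,l+4$, the other $K-2$ lines serve as four-hop main lines. Their first nodes hear $s_{l-1}$ strongly, and their last nodes are heard strongly by $t_{l+5}$. For $i=1,2,3$, the link $s_{l+i-1}\to t_{l+i}$ has gain one and plays the role of side line $i$, with the overhearing gains of Section II-C. All remaining gains are zero.

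A cut crossed by a strong link has arbitrarily large value. Every other cut crosses every group, and Lemma 2 gives at least $(K+1)\log P-o(1)$ per group.

The inputs of all the groups are independent of the noises inside the groups, and the destination's observation is generated from their outputs. The groups are thus parallel channels. By Lemma 3, each carries at most $(K+1)\log P-(K-2)\log2+o(1)$. Together with (11) for $D'=3$, this gives
$$\Gamma(K,D)\ge(K-2)\max\Big\{\Big\lfloor\frac{D-1}5\Big\rfloor\log2,\ \log\frac32\Big\}\ge\frac{(K-2)D}{15}.$$
The upper bound is in (2).

### B. Width Two: Converse

The next lemma concerns a signal heard at two resolutions. If the fine link is fully used, the coarse listener must either forward noise or discard information. The proof is in Appendix A.

**Lemma 4.** *Let $g\ge2$, $g'\ge g^2$ and $\mathbb E\|X\|^2\le n$. Let $U=\sqrt gX+Z$ and $U'=\sqrt{g'}X+Z'$, with standard Gaussian noises independent of each other and of $(X,Q)$. Let $E$ be generated from $(U,Q)$ using fresh randomness. Put*
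$$\delta_1=\log g'-I(X;U,U'|Q),\quad\delta_2=I(U;E|X,Q),\quad\delta_3=\log g-I(X;E|Q).$$
*Then $e^{-\delta_1-\delta_2}+e^{-\delta_3}\le(g+1)/(g-1)$.*

Take $P=1$. The upper line sends $X_i$ and the lower line sends $\tilde X_i$. They receive, respectively,
$$Y_i=g^{(D-i+2)/2}X_{i-1}+Z_i',\qquad B_i=g^{1/2}X_{i-1}+g^{(i+1)/2}\tilde X_{i-1}+Z_i.$$

Given a cut, let $p$ be the first hop in which the upper line leaves $\Omega$, and $q$ the last hop in which the lower line does. These two links contribute at least $(D+3+q-p)\log g$. If $q<p$, each of the $p-q-1$ hops between them contributes $\log g$ through its cross link. Hence $\overline C\ge(D+2)\log g$.

Fix a code. Put $\mathcal X=(M,X_0,\dots,X_{D-1})$, which is independent of the lower line's noises, and define
$$x=(D+2)\log g-I(M;Y_D,B_D),\qquad u_i=(i+1)\log g-I(\mathcal X;B_i).$$
Below, $o(1)$ refers to $g\to\infty$ with $D$ fixed, uniformly over codes. The power constraints give $u_1\ge-o(1)$.

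For $2\le i\le D-1$, apply Lemma 4 with
$$X=X_{i-1},\quad Q=B_{i-1},\quad U=\sqrt gX_{i-1}+Z_i,\quad U'=Y_i,\quad E=B_{i+1}-\sqrt gX_i.$$
We bound its three quantities in turn.

First, $I(M;Y_D,B_D)\le I(\mathcal X;Q)+I(X;U,U'|Q)$, so
$$\delta_1\le x-u_{i-1}.\tag{12}$$
This also holds for $i=D$. Since $\delta_1\ge-o(1)$, it shows that $u_i\le x+o(1)$ for all $i<D$.

Second, $h(E|X,Q)=h(E|\mathcal X,Q)\le h(B_{i+1}|\mathcal X)$. The power of $B_{i+1}$ is at most $(1+o(1))g^{i+2}$, so
$$\delta_2\le u_{i+1}+o(1).\tag{13}$$

Third, write $E=A+Z_{i+1}$ with $A=g^{(i+2)/2}\tilde X_i$, and let $G$ be a fresh standard Gaussian vector. Then
$$h(B_{i+1}|Q)\le I(A;A+G|Q)+h(B_{i+1}-A-G)\le h(E|Q)+\log(g+2).$$
It follows that $I(\mathcal X;B_{i+1})\le I(\mathcal X;Q)+I(X;E|Q)+\log(g+2)$, and hence
$$\delta_3\le u_{i+1}-u_{i-1}+o(1).\tag{14}$$

Substituting (12)–(14) into Lemma 4 yields
$$u_{i+1}-u_{i-1}\ge\log(1+e^{-x})-o(1).$$
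Summing over even $i\le D-2$ gives
$$x\ge\Big\lfloor\frac{D-2}{2}\Big\rfloor\log(1+e^{-x})-o(1).$$
Thus $x\ge\log D-\log\log D-O(1)$ for large $g$. Fano's inequality completes the converse.

### C. Width Two: Achievability

We first collect three tools, stated for any $K\ge2$ because Section VII uses them too.

*Windows.* Given a cut, let $p$ be the first layer disjoint from $\Omega$, and let $q<p$ be the last earlier layer contained in $\Omega$. Call hops $q+1,\dots,p$ the *window* of the cut. Each such hop has a nonempty set $A_i$ of transmitters in $\Omega$ and a nonempty set $B_i$ of receivers outside it. Adding all layers before $q$ and removing all layers after $p$ leaves a cut crossed only in the window. Therefore
$$\overline C\le\sum_{i=q+1}^pc_i(A_i,B_i),\tag{15}$$
where $c_i(A,B)$ is the MIMO capacity from $A$ to $B$ in hop $i$. It is at most $\log\det(I+|A|PHH^\dagger)$ for the corresponding submatrix $H$.

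*Denoising.* Treat a block of length $O(\ell)$ as one channel use. Suppose each receiver $v$ recovers from $(Y_v,J)$, with vanishing error probability, a function $T_v$ of its hop's inputs that takes $e^{O(\ell)}$ values. Use this estimate as $\hat Y_v$ in (1). By Fano's inequality, the network carries
$$\min_\Omega H(T_{\Omega^c}|X_{\Omega^c},J)-o(\ell)\tag{16}$$
nats per block.

*Rounding.* Let $[\cdot]$ denote rounding to the nearest Gaussian integer. The *plain function* of receiver $v$ is $T_v=\sum_u[h_{vu}X_u]$, applied symbol by symbol. Since $\mathbb E|Y_v-T_v|^2\le1+K^2/2$, the maximum-entropy bound gives
$$H(T_v|Y_v)<r_K:=\log\pi e(2+K^2).$$
Also, $I(X_A;Y_B|X_{A^c})\le H(T_B|X_{A^c})+\sum_{v\in B}\big(h(Y_v-T_v)-h(Z_v)\big)$. For independent Gaussian inputs, this gives
$$H(T_B|X_{A^c})\ge c_i(A,B)-O(K\log K).\tag{17}$$
When coding, we replace Gaussian inputs by finitely supported approximations, which changes these bounds arbitrarily little.

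Now let $K=2$. A *mode* for a hop specifies block inputs that are independent given a public variable $J$, together with recoverable functions $T_v$. Its value from $A$ to $B$ is $\ell^{-1}H(T_B|X_{A^c},J)$. Its *loss* is $c_i(A,B)$ minus this value. The following lemma is proved in Appendix B.

**Lemma 5.** *Let $0<\epsilon\le1$ and let $\ell$ be large. Each $2\times2$ hop has a plain mode with loss $O(1)$ for all $(A,B)$. For each link $u\to v$, with other transmitter $u'$ and other receiver $v'$, it also has a protecting mode whose losses are at most:*

- *$2\epsilon$ from $\{u\}$ to $\{v\}$;*
- *$O(1)$ from $\{u,u'\}$ to $\{v\}$;*
- *$\log(1/\epsilon)+O(1)$ from $\{u\}$ to $\{v,v'\}$.*

A choice $\theta$ of one mode per hop defines the cut function
$$f_\theta(\Omega)=\frac1\ell\Big[H(T_{\Omega^c},X_{\Omega^c}|J)-\sum_{v\in\Omega^c}H(X_v|J)\Big].$$
It is submodular, and it is the sum of the nonnegative values of the hops. We may time-share among the choices $\theta$. By (16) and the minimax theorem, it suffices to show the following: for every random cut $\Omega$, some $\theta$ has
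$$\mathbb Ef_\theta(\Omega)\ge\overline C-\log D-O(1).$$

Replace $\Omega$ by $\Omega_s=\{v:\Pr(v\in\Omega)>s\}$, with $s$ uniform on $(0,1)$. This cannot increase the expectation of a submodular function [17]. The cuts $\Omega_s$ are nested.

Suppose that some $\Omega_s$ contains exactly one transmitter $u$ of a hop and omits exactly one receiver $v$. Nestedness makes this pair unique. It also leaves the three patterns of Lemma 5 as the only ways in which the cuts $\Omega_s$ can cross that hop. Protect $u\to v$ in such a hop, with $\epsilon=1/D$. Use the plain mode in all other hops.

Consider the window of any $\Omega_s$. Each interior hop is crossed only by its protected link, and loses at most $2/D$. The first hop has both transmitters in $\Omega_s$, and loses $O(1)$. The last hop loses at most $\log D+O(1)$. By (15), $f_\theta(\Omega_s)\ge\overline C-\log D-O(1)$ for every $s$. This completes the proof of Theorem 2. ∎

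## VII. Layered Networks with Unit-Magnitude Gains

### A. Converse

The construction hides a network of weak links inside small perturbations of the all-ones matrix.

Put $m=\lfloor(K-2)/5\rfloor$, $L=\min\{D,m\}$ and $g=101$. For $1\le i<L$, partition layer $i$ into sets $\mathcal R_i,\mathcal R_i',\mathcal T_i,\mathcal S_i$ of sizes $m$, $m$, $2m+1$ and at least $m+1$. Let $\mathcal S_0$ be layer $0$, and let $\mathcal T_i$ be the whole of layer $i$ for $i\ge L$. Write $\mathcal S$ and $\mathcal T$ for the unions.

Give the links within $\mathcal S$ and within $\mathcal T$ fixed generic phases. All other gains equal one, except for the following perturbations. For each $1\le i<L$, choose $m$ disjoint *forks*. In a fork, a node of $\mathcal S_{i-1}$ is linked to one node of $\mathcal R_i$ and one of $\mathcal R_i'$. These two are linked to distinct nodes of $\mathcal T_{i+1}$. Give these four *weak links* unit-magnitude gains $1+w/\sqrt P$, where $|w|^2=g(g-1)$ on the link into $\mathcal R_i'$ and $|w|^2=g-1$ on the other three. We take $P$ sufficiently large.

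*The cutset bound.* We claim that, unless $\mathcal S\subseteq\Omega\subseteq\mathcal T^c$, the limit of $H_\Omega$ as $P\to\infty$ has rank greater than $L$.

If some $\mathcal S_i$ lies entirely outside $\Omega$, or some $\mathcal T_i$ entirely inside it, then the cut crosses $m+1$ disjoint paths of generic links. The rank is then at least $m+1$.

Otherwise, each of the first $L$ hops has a crossing link from $\mathcal S$ to $\mathcal T$. Take the first layer with an $\mathcal S$-node outside $\Omega$, or the last with a $\mathcal T$-node inside it. This node supplies a generic row or column with at least two entries. It either raises the rank of one of those hops to two, or crosses a later hop. The claim follows, and these cuts have value at least $(L+1)\log P-O_{K,D}(1)$.

Now let $\mathcal S\subseteq\Omega\subseteq\mathcal T^c$. In each fork, select the link into $\mathcal R_i'$ if it crosses the cut. Otherwise, select the crossing link on each of the two branches. In each of the first $L$ hops, also select an $\mathcal S$-transmitter and a $\mathcal T$-receiver that belong to no fork. Subtracting the latter's row from the others shows that the selected minor of $\sqrt PH_i$ has magnitude $\sqrt P\prod|w|$. Hence, for large $P$,
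$$\overline C\ge L\log P+2m(L-1)\log(g-1).\tag{18}$$

*The capacity.* Write the noise vector of layer $i\le L$ as a sum of three independent parts:

- a common part $(N_i+N_i')\mathbf 1$, where $N_i,N_i'$ are independent with variance $1/(2gK)$;
- a part with covariance $(I-\mathbf 1\mathbf 1^T/K)/g$, which we reveal to everyone and condition on;
- private noises of variance $1-1/g$.

Let $\Sigma_i^{\mathcal S},\Sigma_i^{\mathcal R},\Sigma_i^{\mathcal R'},\Sigma_i^{\mathcal T}$ be the sums of the inputs of the four sets in layer $i-1$. Let $Q_i$ be their total plus $N_i+N_i'$. A node of layer $i$ outside $\mathcal S$ receives $Q_i$, its weak signal if it has one, and its private noise. A $\mathcal T$-node also receives a combination of the inputs of $\mathcal T_{i-1}$. Relative to the private noise, the weak links have SNR $g$ or $g^2$.

Let $U_i,U_i'$ be the noisy outputs of the weak links entering $\mathcal R_i,\mathcal R_i'$. Let $B_i,B_i'$ be those of the weak links leaving them. Put $E_i=(B_i,\Sigma^{\mathcal R}_{i+1}+N_{i+1})$.

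Lemma 4 applies in dimension $mn$ to $(U_i,U_i',E_i,Q_i)$, with $X$ the normalized inputs of the $m$ forks. Let $\bar\delta_1,\bar\delta_2,\bar\delta_3$ be the averages of its three quantities over $1\le i<L$. By convexity, $e^{-\bar\delta_1-\bar\delta_2}+e^{-\bar\delta_3}\le1.02$. So one of the averages is at least $0.45$.

Consider three sequences, each read in the order $i=1,\dots,L$ with undefined entries omitted:
$$\text{(a) }(\Sigma_i^{\mathcal S}+N_i',\ U_i,\ U_i'),\qquad\text{(b) }(Q_i-\Sigma_i^{\mathcal T},\ B_{i-1},\ B_{i-1}'),$$
$$\text{(c) }(\Sigma_i^{\mathcal S}+\Sigma_i^{\mathcal R'}+N_i',\ B_{i-1}',\ E_i).$$
At the start of step $i$, also list $N_i$ and the private noises of $\mathcal T_i$ if they are not additive noises of an entry. These are independent of the message and the earlier entries, so they contribute nothing to the chain rule. By induction, each sequence determines $Q_i$ as soon as the first displayed entry of step $i$ is read. Each also determines all observations of $\mathcal T_1,\dots,\mathcal T_L$.

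Apply the chain rule to the information that each sequence contains about $M$. The first displayed entry of a step contributes at most $c_0=\log(2+2gK^3P)$. Each $B_i$ or $B_i'$ contributes at most $m\log(1+g)$.

In (a), the pair $(U_i,U_i')$ contributes at most $m(2\log g-\delta_1)$. In (c), the entry $E_i$ contributes at most $m(\log g-\delta_3)$.

In (b), lower bound the conditional entropy of step $i+1$ by revealing $M$ and all noises except the private noises of $\mathcal R_i$ and the additive noises in that step's displayed entries. Then reveal $N_{i+1}'$ as well. What remains is $E_i$ given $(X,Q_i)$, together with the noise in $B_i'$. This step therefore contributes at most $c_0+m(2\log(1+g)-\delta_2)$.

Using the best of the three bounds,
$$C\le Lc_0+m(L-1)\big(2\log(1+g)-0.45\big).$$
Comparing with (18) gives $\overline C-C\ge0.4\,m(L-1)-O(L\log K)$. For large $K$, this is the lower bound of Theorem 3.

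### B. Achievability

In view of (2), it suffices to prove a gap of $O(K^2\log K)$. We have $\overline C\le K\log(1+K^2P)$, so we may assume $P\ge K$.

Send $\ell$ independent Gaussian symbols from every antenna. By (H1) in Appendix B, receiver $v$ can recover its plain function $T_v^\ell$ from its observation and a linear hash of rate $r_K$. This hash is the sum of the hashes of the words $[h_{vu}X_u^\ell]$.

Append one slot for each of the $K$ receivers in a hop. In the slot for $v$, the transmitters cancel the phases of their gains to $v$, so that all these gains equal one. Compute-and-forward then delivers the sum of their messages over a large prime field at any rate below $\log(1/K+P)$ [14]. The whole block therefore has length at most $\ell(1+Kr_K/\log P)$ for large $\ell$.

Now evaluate (16) per data symbol. Every hop in a cut's window contributes at least the entropy of one rounded input, which is at least $\log P$. A window of at least $K$ hops thus gives $K\log P\ge\overline C-O(K\log K)$. A shorter window gives $\overline C-O(K^2\log K)$, by (15) and (17).

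Finally, the extra slots cost at most $\overline C\,Kr_K/\log P=O(K^2\log K)$. This proves Theorem 3. ∎

## VIII. Concluding Remarks

Static channels and complete channel knowledge do not prevent noise accumulation. For weakly coupled networks with $D\le K$, no code improves the leading term of the worst-case guarantee given by coarse quantization. With arbitrary gains, a logarithmic guarantee survives at width two and fails at width three.

Three questions remain open. Our main construction uses a different side line for each hop, so it does not determine $\Gamma_{\rm w}$ when $D$ is much larger than $K$. Its cross gains span a range exponential in $K$, and we do not know whether a smaller range suffices. Finally, a factor of $\log K$ separates the two bounds in Theorem 3 at large depth.

## Appendix A: Proof of Lemma 4

Split $Z$ into independent parts of variances $1/g$ and $1-1/g$. Let $V$ be $\sqrt gX$ plus the first part. Put $\psi(v)=h(X+\sqrt v\,G|Q)$, where $G$ is an independent standard Gaussian vector. Then
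$$a=h(U|Q)-h(V|Q)=\psi(g^{-1})-\psi(g^{-2}).$$

The pair $(U,U')$ is equivalent to one observation of $X$ with noise variance $\nu=1/(g+g')\le g^{-2}$. Hence
$$I(X;U,U'|Q)=\psi(\nu)-\log\pi e\nu\le\log\big((1+1/g)(g+g')\big)-a.$$
This gives $a\le\delta_1+2\log(1+1/g)$.

Given $Q$, the chain $X\to V\to U\to E$ is Markov. Thus $I(U;E|V,Q)\le\delta_2$ and $I(X;E|Q)\le I(V;E|Q)$. Now (3) yields
$$\frac{g-1}{g+1}\,e^{-\delta_3}+(1+1/g)^{-2}e^{-\delta_1-\delta_2}\le1.$$
The second coefficient is at least the first, which proves the lemma. ∎

## Appendix B: Proof of Lemma 5

Let $q^\ell$ be an i.i.d. word over a finite set of Gaussian integers. A *hash of rate $r$* is a random linear map $\varphi$ over a sufficiently large prime field, with $e^{\ell r+o(\ell)}$ possible values. Each of the following standard facts holds with probability tending to one over $\varphi$, for jointly i.i.d. words.

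- **(H1)** If $r>H(q|Y)$, then $q^\ell$ is recoverable from $(\varphi(q^\ell),Y^\ell)$ with vanishing error probability [13].
- **(H2)** If $r<H(q|q_0)$, then $I(\varphi(q^\ell);q_0^\ell)=o(\ell)$ [18].

We will also use, for $\xi\sim\mathcal{CN}(\mu,s)$,
$$\log\pi es\le H([\xi])\le\log\pi e(s+1).\tag{19}$$
The lower bound holds because the rounding cells have unit area. For the upper bound, consider one real coordinate, with centered value $y$ and Gaussian density $\phi$. The rounding error has an antiderivative bounded by $1/16$, and $y\phi(y)$ has total variation below one. Integration by parts bounds the covariance of $y$ with the rounding error by $1/16$. Add an independent uniform point of the unit square to $[\xi]$. The result has differential entropy $H([\xi])$, and its second moment about $\mu$ is below $s+1$. This proves (19).

Normalize $P=1$. In each mode, the inputs are i.i.d. words. The public variable is $J=(J_u,J_{u'})$, where each component consists of hashes computed from that transmitter's word alone. The inputs remain independent given $J$. The variable $J$ is not transmitted: as the time-sharing variable in (1), it restricts the words from which the codebooks are drawn.

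*Plain mode.* Use Gaussian inputs. Each transmitter publishes a hash of rate $r_2$ of its term in each receiver's plain function. Linearity and (H1) let both receivers recover their functions. Since $H(J)\le4r_2\ell+o(\ell)$, (17) gives loss $O(1)$.

*Protecting mode.* Put $S=|h_{vu}|^2$, $S'=|h_{vu'}|^2$ and $S''=|h_{v'u}|^2$. Let $X_u\sim\mathcal{CN}(0,1)$. Let $X_{u'}$ be uniform on the points $x$ of the unit disc for which $h_{vu'}x$ is a Gaussian integer, or zero if $S'=0$. Define
$$q=\big[\sqrt{(1+S)/\epsilon}\,X_u\big],\qquad q'=h_{vu'}X_{u'},\qquad q''=[h_{v'u}X_u].$$
Then $H(q')\ge\log(1+S')-O(1)$.

Receiver $v$ recovers $T_v=(q',q)$ in two steps. A hash of $q'$ of rate $\log\pi e(S+2)$ suffices for the first step. Given $(Y_v,q')$, the variable rounded to form $q$ is Gaussian with variance $1/\epsilon$. By (19), a hash of $q$ of rate $r=\log(\pi e/\epsilon)+\epsilon$ suffices for the second.

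If $H(q''|q)>r_2$, receiver $v'$ recovers its plain function as in the plain mode. By (H2), the additional hash published by $u$ reveals only $o(\ell)$ about $q^\ell$. If $H(q''|q)\le r_2$, let $T_{v'}$ be constant and publish nothing for $v'$.

In both cases, the value from $\{u\}$ to $\{v\}$ is at least
$$H(q)-r-o(1)\ge\log(1+S)-\epsilon-o(1).$$
This proves the first bound.

The value from $\{u,u'\}$ to $\{v\}$ exceeds this value by
$$\ell^{-1}H(q'^\ell|J_{u'})\ge\big(\log(1+S')-\log(1+S)-O(1)\big)^+.$$
The total is at least $\log(1+\max\{S,S'\})-O(1)$, which proves the second bound.

The value from $\{u\}$ to $\{v,v'\}$ is at least $\log(1+S)-2\epsilon$. If $v'$ is active, it is also at least
$$H(q'')-r-r_2-o(1)\ge\log S''-\log(1/\epsilon)-O(1).$$
If $v'$ is inactive, then $H(q'')\le H(q)+r_2$, and (19) gives $\log S''\le\log(1+S)+\log(1/\epsilon)+O(1)$. In either case the value is at least $\log(1+S+S'')-\log(1/\epsilon)-O(1)$. This proves the third bound. ∎
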